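# Predicting Monotone Read-Twice Formulas with Membership Queries in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how often a boolean formula may mention each variable before membership queries stop being useful for learning it. Read-once formulas are learnable in polynomial time with such queries. Angluin and Kharitonov showed that read-thrice formulas are as hard as arbitrary formulas.

We show that monotone, and more generally unate, functions computed by read-twice formulas of any depth can be predicted with membership queries, under every distribution, in time $n^{O(\log n)}\mathrm{poly}(1/\epsilon)$. The same bound holds for all read-twice formulas if the learner may evaluate the target formula in three-valued logic. If there are pseudorandom functions with polynomial size formulas that are secure against quasi-polynomial time, then neither result extends to three occurrences, and neither holds without queries. Polynomial time, and the general non-unate case with ordinary queries, remain open.

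# 1 Introduction

A learner sees random assignments, each classified by an unknown boolean formula, and must predict the classification of one more. The distribution of the assignments is arbitrary and unknown. The learner may also make *membership queries*, which return the value of the formula on assignments of its choice.

The worth of these queries depends on how often the formula repeats a variable. Call a formula *read-$k$* if no variable occurs in it more than $k$ times. Without queries, even monotone read-once formulas are as hard to predict as arbitrary formulas [14], and hence are cryptographically hard [15]. With queries, Angluin, Hellerstein and Karpinski learn read-once formulas in polynomial time [3]. Angluin and Kharitonov showed that the advantage is gone at three occurrences [4]. In their construction, one occurrence of each variable takes part in the computation, and the other two check that a query is well formed.

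This leaves two occurrences. Read-twice DNF formulas are learnable with queries in polynomial time [1, 11, 17], but much less is known when the depth is unrestricted. The algorithm for monotone DNF [20] lists minterms, and there may be exponentially many. To our knowledge, the best published bound, even for monotone read-twice formulas and with membership queries, is $2^{n^{1/2+o(1)}}$. That bound holds for all formulas of linear size and uses no queries [2].

Our main result lowers it to $n^{O(\log n)}$ for every *unate* function with a read-twice formula (Theorem 11). A function is unate if it becomes monotone when some of its variables are complemented. The learner is not told which variables these are, and the depth of the formula and the distribution are unrestricted.

The same method handles every read-twice formula if queries may contain the value "unknown," which is propagated through the target formula gate by gate (Theorem 12). In contrast, monotone read-thrice formulas are as hard as arbitrary formulas with either kind of query (Theorem 13). So, assuming quasi-polynomially secure pseudorandom functions with polynomial size formulas, monotone read-$k$ formulas are predictable with membership queries in quasi-polynomial time exactly when $k\le 2$.

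The algorithm does not reconstruct the formula. It uses queries to shrink each positive example to a minterm and each negative example to a maxterm. The proof then has two parts. First, we show that Gaussian elimination finds a short consistent hypothesis whenever the use of each leaf of the formula can be read off from the minterms *or* from the maxterms. The learner need not know which. Second, we show that $O(\log n)$ nested rounds of splitting the sample reduce any read-twice formula to essentially this situation.

Several ingredients come from earlier work. The intersection property of minterms and maxterms is the one that characterizes read-once functions [12]. The passage from low-rank matrices to monotone span programs comes from the study of lower bounds [9, 13, 18]. Our recursion is modeled on the decision tree algorithm of Ehrenfeucht and Haussler [8], and its halving step resembles Yannakakis's protocol for cliques and independent sets [21].

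# 2 Preliminaries

### 2.1 Formulas

Formulas are over the variables $X_1,\dots,X_n$, with $n\ge2$, and the basis AND, OR, NOT. Moving negations to the leaves and splitting large gates changes no occurrence count. We therefore regard a formula as a binary tree with AND and OR gates and with literals at the leaves. Constants are eliminated unless the whole formula is constant. A formula is *monotone* if it has no negated leaf.

We identify $X_i$ with $i\in[n]=\{1,\dots,n\}$. A function is *unate in* $i$ if it is nondecreasing in $X_i$ or nonincreasing in $X_i$. The expression $[\mathcal E]$ is 1 if the statement $\mathcal E$ holds and 0 otherwise.

### 2.2 Prediction with queries

We use the model of [4], with $n$ given. The learner receives $n$, $\epsilon$, and a bound on the size of the target $f$. It may draw examples $(x,f(x))$, with $x$ taken from an unknown distribution on $\{0,1\}^n$, and it may make queries. It then receives a fresh $x$ from the same distribution. With no further queries, it must output $f(x)$ with probability at least $1-\epsilon$.

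A *membership query* returns $f(x)$ for a chosen $x\in\{0,1\}^n$.

A *ternary query* evaluates the target formula at a chosen point of $\{0,*,1\}^n$. Here $0<*<1$, AND is minimum, OR is maximum, and NOT exchanges 0 and 1 and fixes $*$. The answer depends on the formula and not only on its function. In this respect ternary queries differ from the queries with unspecified attributes of [10].

### 2.3 Minterms, maxterms and parses

Let $f$ be monotone. A *minterm* is a minimal set $T$ of variables such that setting $T$ to 1 forces $f=1$. A *maxterm* is a minimal set $Z$ such that setting $Z$ to 0 forces $f=0$.

Let $\phi$ be a nonconstant monotone formula. A *1-parse* is a set of nodes built downward from the root by taking both children of each AND gate reached and exactly one child of each OR gate reached. A *0-parse* takes both children at OR gates and exactly one at AND gates. A parse contains all ancestors of its nodes. We write $\mathrm{var}(P)$ for the set of variables at the leaves of a parse $P$.

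**Lemma 1** *For every minterm $T$ of $\phi$ there is a 1-parse $P_T$ with $\mathrm{var}(P_T)=T$. For every maxterm $Z$ there is a 0-parse $Q_Z$ with $\mathrm{var}(Q_Z)=Z$. Any 1-parse and any 0-parse have exactly one leaf in common.*

We fix one $P_T$ for each minterm and one $Q_Z$ for each maxterm. They are used only in the analysis. All proofs are collected in Section 7.

# 3 A linear test for separation

A *pair* $(A,B)$ consists of two families of subsets of $[n]$. A *separator* for the pair is a monotone function $h$ such that $h(x)=1$ whenever $x$ is 1 on all of some $T\in A$, and $h(x)=0$ whenever $x$ is 0 on all of some $Z\in B$. Our task is to find a separator with a short description when $A$ consists of minterms of the target and $B$ of maxterms.

The starting point is Lemma 1, which says that

$$\sum_{\text{leaves }\ell}[\ell\in P_T]\,[\ell\in Q_Z]=1$$

for all $T\in A$ and $Z\in B$. With the parses unknown, this is a quadratic system. But if one of the two factors in each term is known, the system is linear in the remaining factors. Moreover, any solution yields a separator, whether or not it comes from the true parses. We provide a term of each kind for every variable, so that the learner does not have to decide which factor is the known one. We also allow the known factors to have degree three.

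**Definition 2** *A pair $(A,B)$ is* linear *if there are functions $\alpha_{ijk}:A\to\mathbb F_2$ and $\beta_{ijk}:B\to\mathbb F_2$, for $(i,j,k)\in[n]^3$, with the following properties.*

1. *$\alpha_{ijk}(T)=0$ if $i\notin T$, and $\beta_{ijk}(Z)=0$ if $i\notin Z$.*
2. *For all $T\in A$ and $Z\in B$, over $\mathbb F_2$,*

$$\sum_{i,j,k}\Big([i,j,k\in T]\,\beta_{ijk}(Z)+\alpha_{ijk}(T)\,[i,j,k\in Z]\Big)=1.\tag{1}$$

The indices $i,j,k$ need not be distinct. A pair in which $A$ or $B$ is empty is linear.

**Lemma 3** *In time polynomial in $n$ and $|A|+|B|$, one can decide whether $(A,B)$ is linear and, if it is, construct a separator. The separator is described by $O(n^6)$ bits and can be evaluated in time polynomial in $n$.*

Now let $\phi$ be a monotone read-twice formula. A *pair for $\phi$* is a pair $(A,B)$ in which $A$ consists of minterms of $\phi$ and $B$ of maxterms.

**Definition 4** *In a pair $(A,B)$ for $\phi$, a leaf is* active *if it lies in $P_T$ for some $T\in A$ and in $Q_Z$ for some $Z\in B$. A variable is* ambiguous *if it has two active leaves. Its* fork *is the lowest common ancestor of those leaves. The* forks of the pair *are the gates that are forks of ambiguous variables.*

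Removing members from $A$ or $B$ creates no active leaves, ambiguous variables or forks.

Suppose a variable has one active leaf and one inactive leaf. Then one of the two families never uses the inactive leaf. On that side, the presence of the variable tells us exactly when the active leaf is used. This supplies the known factor. The terms of higher degree absorb a little ambiguity as well.

**Lemma 5** *Let $(A,B)$ be a pair for $\phi$, and let $D$ be its set of ambiguous variables. If $|T\cap Z\cap D|\le2$ for all $T\in A$ and $Z\in B$, then the pair is linear. In particular, a pair with no forks is linear.*

# 4 Removing ambiguity

The presence of an ambiguous variable in a minterm does not say which of its leaves the parse uses. It does say that the parse passes through the fork. The parse therefore avoids every subtree that branches off at an OR gate above the fork. Likewise, the parse of a maxterm containing the variable avoids every subtree that branches off at an AND gate above the fork.

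If we choose a lowest fork, one of these two observations disposes of each of the other forks. So one of them disposes of at least half.

### 4.1 Splits

**Definition 6** *Let $W$ be a set of one or two variables, and put $A_W=\{T\in A:W\subseteq T\}$. The* split of $A$ by $W$ *has* inner pair *$(A_W,B)$ and* outer pair *$(A\setminus A_W,B)$. It is* proper *if $A_W\ne\emptyset$. Splits of $B$ are defined symmetrically.*

**Lemma 7** *If a pair for $\phi$ has exactly one fork and is not linear, then it has a proper split whose inner pair is linear.*

**Lemma 8** *If a pair for $\phi$ has $t\ge2$ forks, then it has a proper split whose inner pair has at most $\lceil t/2\rceil$ forks.*

### 4.2 Finding the splits

The learner cannot count forks. Instead it tries every split, with a limit on the depth of recursion. A split that succeeds for some other reason does no harm, since its outer pair has no more forks than before.

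**The procedure** $\mathrm{Separate}(A,B,r)$: Repeat the following steps.

1. If the current pair is linear, obtain its separator $h$ from Lemma 3 and leave the loop.
2. If $r=0$, fail.
3. For each proper split of the current pair, call Separate on the inner pair with parameter $r-1$. If no call succeeds, fail. Otherwise record one successful split and its separator, and replace the current pair by the outer pair of that split.

After the loop, go through the recorded splits in reverse order. For a split of $A$ with separator $h'$, replace $h$ by $h'\vee h$. For a split of $B$, replace $h$ by $h'\wedge h$. Return $h$. $\Box$

**Theorem 9** *Let $r=\lceil\log_2 n\rceil+1$. On any pair, $\mathrm{Separate}(A,B,r)$ halts in time $n^{O(\log n)}\mathrm{poly}(|A|+|B|)$. It either fails or returns a separator whose description length and evaluation time are $n^{O(\log n)}$. It does not fail on a pair for a monotone read-twice formula.*

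The bound on the description length does not depend on the size of the pair. This is what allows the separator to predict new examples.

# 5 Membership queries and read-twice formulas

### 5.1 Unate targets

For a monotone target, $n$ membership queries reduce an example to a minterm or a maxterm. Negations in the target formula cause no difficulty as long as its function is monotone.

**Lemma 10** *A nonconstant monotone function with a read-twice formula has a monotone read-twice formula.*

For a unate target, queries also reveal the directions of enough variables to account for the sample. Together with Theorem 9, this gives the main result.

**Theorem 11** *Unate functions computed by read-twice formulas are predictable with membership queries, under every distribution, in time $n^{O(\log n)}\mathrm{poly}(1/\epsilon)$. More generally, if the target has a read-twice formula and is unate in all but at most $b$ variables, where $b\le n$ is given, then time $n^{O(b+\log n)}\mathrm{poly}(1/\epsilon)$ suffices.*

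### 5.2 Arbitrary targets with ternary queries

Treating $X_i$ and $\neg X_i$ as separate variables makes any formula monotone. Ternary queries let us find minterms and maxterms of this monotone formula.

**Theorem 12** *All read-twice formulas are predictable with ternary queries, under every distribution, in time $n^{O(\log n)}\mathrm{poly}(1/\epsilon)$.*

### 5.3 A third occurrence

The next reduction shows where these algorithms must stop. It combines the variable copies of [4] with the slice technique of [5], and we claim no novelty for it. Hardness of monotone formulas with no bound on occurrences is due to Dalmau [7]; see also [19].

**Theorem 13** *Predicting arbitrary formulas with membership queries reduces, with polynomial overhead, to predicting monotone read-thrice formulas with membership or ternary queries. Predicting arbitrary formulas without queries reduces in the same sense to predicting monotone read-once formulas without queries.*

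**Corollary 14** *Assume there is a pseudorandom function family on $n$-bit inputs whose members have formulas of size $\mathrm{poly}(n)$, and which is secure against time $2^{(\log n)^c}$ for every constant $c$. Then, for each fixed $k\ge1$:*

1. *Monotone read-$k$ formulas are predictable in quasi-polynomial time with membership queries if and only if $k\le2$.*
2. *Read-$k$ formulas are predictable in quasi-polynomial time with ternary queries if and only if $k\le2$.*
3. *Neither class is predictable in quasi-polynomial time without queries.*

The functions of Naor and Reingold [16] are standard candidates for this assumption.

# 6 Additional remarks

Our results fall short of a complete solution for read-twice formulas in two ways.

First, the running time is not polynomial. The logarithm in the exponent comes only from Lemma 8. The algorithm extracts a single minterm or maxterm from each example, and a fuller use of queries might locate the forks directly.

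Second, ordinary queries give a quasi-polynomial bound only when at most polylogarithmically many variables fail to be unate. If $X_i$ and $\neg X_i$ both occur, then flipping $X_i$ turns one leaf off and the other on. Greedy shrinking then need not produce the leaves of a parse of the original example. The proof of Theorem 12 shows that finding such leaves would be enough.

The hypotheses are AND/OR combinations of tests in linear algebra. We make no claim about finding a read-twice hypothesis, or about exact learning with equivalence queries.

Finally, the formula of Theorem 13 shows where the proof uses the number two. On the examples of that reduction, each leaf of the hidden computation has two twins. One is used by the parses of minterms and the other by the parses of maxterms. Neither side reveals the use of the leaf itself, and the argument for Lemma 5 breaks down. A single inactive twin can hide a leaf from only one side.

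# 7 Proofs

### 7.1 Parses and linear pairs

*Proof of Lemma 1.* Set the variables of $T$ to 1 and all others to 0. The root is true, so choosing a true child at every OR gate reached gives a 1-parse $P$ with $\mathrm{var}(P)\subseteq T$. Setting $\mathrm{var}(P)$ to 1 makes every node of $P$ true. By minimality, $\mathrm{var}(P)=T$. The argument for maxterms is dual.

Let $P$ be a 1-parse and $Q$ a 0-parse. Their intersection contains the root and is closed under taking ancestors. At any gate in the intersection, one parse takes both children and the other takes exactly one. So the intersection is a single path from the root to a leaf. Q.E.D.

*Proof of Lemma 3.* Definition 2 is a linear system over $\mathbb F_2$ in the $n^3(|A|+|B|)$ values $\alpha_{ijk}(T)$ and $\beta_{ijk}(Z)$. Solve it by Gaussian elimination.

Given a solution, define vectors with $d=2n^3$ coordinates, two for each triple:

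$$u_T=\big([i,j,k\in T],\ \alpha_{ijk}(T)\big)_{i,j,k},\qquad v_Z=\big(\beta_{ijk}(Z),\ [i,j,k\in Z]\big)_{i,j,k}.$$

Give both coordinates of the triple $(i,j,k)$ the label $i$. Every nonzero coordinate of $u_T$ has its label in $T$, and every nonzero coordinate of $v_Z$ has its label in $Z$. Equation (1) says that $\langle u_T,v_Z\rangle=1$.

Let $U$ be the affine hull of $\{u_T:T\in A\}$, which is empty if $A$ is empty. Define $h(x)=1$ if and only if some $u\in U$ vanishes on every coordinate whose label $i$ has $x_i=0$. This function is monotone and is evaluated by Gaussian elimination. It is specified by at most $d+1$ vectors that generate $U$, and so by $O(n^6)$ bits.

If $x$ is 1 on all of $T\in A$, then $u_T$ shows that $h(x)=1$. Suppose $x$ is 0 on all of $Z\in B$. Every $u\in U$ satisfies $\langle u,v_Z\rangle=1$, because affine combinations preserve this equation. So every $u\in U$ has a nonzero coordinate with its label in $Z$, and $h(x)=0$. Q.E.D.

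*Proof of Lemma 5.* Let $V$ be the set of functions $A\times B\to\mathbb F_2$ that can be written as the left side of (1), subject to condition 1 of Definition 2. It is a vector space, and we must show that it contains the constant 1.

For $i\notin D$, let $m_i(T,Z)$ be 1 if the common leaf of $P_T$ and $Q_Z$ carries the variable $i$, and 0 otherwise. A common leaf is active, so $m_i=0$ if $i$ has no active leaf. Otherwise $i$ has exactly one active leaf $\ell$, and

$$m_i(T,Z)=[\ell\in P_T]\,[\ell\in Q_Z].$$

The variable $i$ has at most one other leaf, and that leaf is inactive. If it does not exist, or if it lies in no $P_T$ with $T\in A$, then $[\ell\in P_T]=[i\in T]$ on $A$. In the remaining case it lies in no $Q_Z$ with $Z\in B$, and $[\ell\in Q_Z]=[i\in Z]$ on $B$. Thus each $m_i$ has one of the forms

$$[i\in T]\,\beta(Z)\qquad\text{or}\qquad\alpha(T)\,[i\in Z],\tag{2}$$

where $\beta$ and $\alpha$ vanish on sets that do not contain $i$.

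Put $e_j(T,Z)=[j\in T][j\in Z]$. Multiplying a function of the first form in (2) by $e_je_k$ gives

$$[i,j,k\in T]\cdot\big(\beta(Z)\,[j,k\in Z]\big),$$

which lies in $V$. The second form is symmetric. Since $m_ie_i=m_i$ and indices may be repeated, $V$ contains $m_i$, $m_ie_j$ and $m_ie_je_k$. Each $e_j$ itself has the form (2), with $j$ in place of $i$. So $V$ also contains $e_j$ and $e_je_k$.

Over $\mathbb F_2$, define

$$E=1+\sum_{j\in D}e_j+\sum_{\substack{j,k\in D\\ j<k}}e_je_k .$$

When $|T\cap Z\cap D|$ is 0, 1 or 2, the value of $E$ is 1, 0 or 0, respectively. By hypothesis no other size occurs, so $E=[T\cap Z\cap D=\emptyset]$.

The variable at the common leaf of $P_T$ and $Q_Z$ belongs to $T\cap Z$. When $E=1$ this variable is outside $D$, and hence $\sum_{i\notin D}m_i=1$. It follows that, on all of $A\times B$,

$$1=(1+E)+E\sum_{i\notin D}m_i .$$

After expansion, the right side is a sum of terms $e_j$, $e_je_k$, $m_i$, $m_ie_j$ and $m_ie_je_k$. All of these lie in $V$. Q.E.D.

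### 7.2 Splits and the recursion

*Proof of Lemma 7.* Let $g$ be the fork, with children $g_1$ and $g_2$. Each variable in the ambiguous set $D$ has one leaf in the subtree of each child. We treat the case in which $g$ is an OR gate. The other case follows by exchanging AND with OR and $A$ with $B$.

Since the pair is not linear, Lemma 5 gives $T\in A$ and $Z\in B$ with at least three variables in $T\cap Z\cap D$. The parse $Q_Z$ contains a leaf of each of them. Two of these leaves lie under the same child of $g$, say $g_1$. Call them $\ell_i$ and $\ell_j$, with variables $i\ne j$.

Split $A$ by $\{i,j\}$. The split is proper because $i,j\in T$.

Let $T'\in A$ contain $i$ and $j$. Then $P_{T'}$ contains a leaf of each. If $P_{T'}$ contained $g_1$, it would omit $g_2$, and those two leaves would be $\ell_i$ and $\ell_j$. But then $P_{T'}$ and $Q_Z$ would share two leaves, contrary to Lemma 1. So $P_{T'}$ omits $g_1$.

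In the inner pair, therefore, no leaf in the subtree of $g_1$ is active. No variable of $D$ remains ambiguous, and no other variable has become ambiguous. By Lemma 5 the inner pair is linear. Q.E.D.

*Proof of Lemma 8.* Choose a fork $g$ with no other fork in its subtree, and an ambiguous variable $i$ whose fork is $g$. Consider the split of $A$ by $\{i\}$ and the split of $B$ by $\{i\}$. Both are proper, because $i$ has an active leaf.

If $i\in T$, then $P_T$ contains one of the two leaves of $i$. So it contains $g$ and all ancestors of $g$. The same holds for $Q_Z$ if $i\in Z$.

Let $g'$ be any other fork, and let $c$ be the lowest common ancestor of $g$ and $g'$. By the choice of $g$, the gate $c$ is a proper ancestor of $g$. Let $c'$ be the child of $c$ whose subtree does not contain $g$. Either $g'=c$, or $g'$ lies in the subtree of $c'$. In both cases, every variable with fork $g'$ has a leaf in the subtree of $c'$.

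Suppose $c$ is an OR gate. Every $P_T$ with $i\in T$ contains the other child of $c$, and so omits $c'$. Hence $g'$ is not a fork of the inner pair of the split of $A$. If $c$ is an AND gate, the same reasoning shows that $g'$ is not a fork of the inner pair of the split of $B$.

Thus each of the $t-1$ forks other than $g$ survives in at most one of the two inner pairs. One of these pairs has at most $1+\lfloor(t-1)/2\rfloor=\lceil t/2\rceil$ forks. Q.E.D.

*Proof of Theorem 9.* If $h'$ separates $(A_W,B)$ and $h$ separates $(A\setminus A_W,B)$, then $h'\vee h$ separates $(A,B)$. The dual statement holds for splits of $B$. By Lemma 3 and induction, whatever the procedure returns is a separator.

There are $M=n(n+1)$ choices of a side and a set $W$. Once a choice has been recorded in a call, it is never again proper in that call. So a call records at most $M$ splits and enters its loop at most $M+1$ times.

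Let $\tau(r)$ bound the number of linearity tests made by a call with parameter $r$, including its recursive calls. Let $\sigma(r)$ bound the number of separators from Lemma 3 in its output. Then $\tau(0)=\sigma(0)=1$, and

$$\tau(r)\le(M+1)\big(1+M\tau(r-1)\big),\qquad \sigma(r)\le M\sigma(r-1)+1 .$$

Hence $\tau(r)\le(M+1)^{2r}$ and $\sigma(r)\le(M+1)^r$. The output is an AND/OR formula whose leaves are at most $\sigma(r)$ separators, each of $O(n^6)$ bits. This proves the bounds on time and length.

Now fix a monotone read-twice formula $\phi$. We show by induction on $r\ge1$ that the procedure succeeds on every pair for $\phi$ with at most $2^{r-1}$ forks.

The current pair is always obtained from the input by removing members. So it has at most $2^{r-1}$ forks, whichever splits have been recorded. Suppose it is not linear. By Lemma 5 it has $t\ge1$ forks.

- If $t=1$, Lemma 7 gives a proper split with a linear inner pair. The recursive call on that pair succeeds at step 1.
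- If $t\ge2$, then $r\ge2$. Lemma 8 gives a proper split whose inner pair has at most $2^{r-2}$ forks. The recursive call on that pair succeeds by induction.

So step 3 never fails. Finally, a pair has at most $n$ forks, and $n\le2^{r-1}$ for the stated value of $r$. Q.E.D.

### 7.3 The prediction algorithms

*Proof of Lemma 10.* Take a read-twice formula for $f$ with as few leaves as possible, and suppose it has a leaf $\neg X$. We show that some leaf can be replaced by a constant without changing $f$. After simplification, this contradicts minimality.

If there is no leaf $X$, then $f$ is both nonincreasing and nondecreasing in $X$, and $X$ can be set to 0.

Otherwise, fix all other variables. Let $\Phi(u,v)$ be the output when the leaf $X$ is given the value $u$ and the leaf $\neg X$ the value $v$. The function $\Phi$ is monotone, and monotonicity of $f$ gives $\Phi(0,1)\le\Phi(1,0)$. Let $g$ be the lowest common ancestor of the two leaves. The output depends on $u$ and $v$ only through $g$, and does so monotonically. So $\Phi$ is either constant or equal to the value of $g$.

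Suppose $g$ computes $G_1(u)\wedge G_2(v)$. If $\Phi(0,0)=0$ and $\Phi(0,1)=1$, then $G_1(0)=1$ and $G_2(0)=0$. This gives $\Phi(1,0)=0$, a contradiction. So $\Phi(0,0)=\Phi(0,1)$ for every setting of the other variables, and the leaf $\neg X$ can be replaced by 0.

Suppose $g$ computes $G_1(u)\vee G_2(v)$. If $\Phi(1,0)=0$ and $\Phi(1,1)=1$, then $G_1(1)=0$ and $G_2(1)=1$. This gives $\Phi(0,1)=1$, again a contradiction. So the leaf $\neg X$ can be replaced by 1. Q.E.D.

*Proof of Theorem 11.* First let $f$ be unate. Given any sample of $m$ classified examples, we construct a consistent hypothesis in three steps.

1. *Find directions.* For $R\subseteq[n]$, let $x^R$ be $x$ with the coordinates outside $R$ set to 0. Begin with $R=\emptyset$. While some sample point has $f(x^R)\ne f(x)$, move from $x^R$ to $x$ one coordinate at a time, querying each point. Some step changes the value of $f$. It exhibits a variable outside $R$ and, since $f$ is unate, the direction of that variable. Add the variable to $R$.

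   After at most $n$ rounds, $x\mapsto f(x^R)$ agrees with $f$ on the sample. Complement the variables of $R$ with negative direction, both in this function and in the sample. The resulting function $f'$ is monotone and has a read-twice formula. A query to $f'$ costs one query to $f$.

2. *Shrink the examples.* For each positive example, go through its ones and change each to 0 if $f'$ stays 1. By monotonicity, the remaining ones form a minterm of $f'$. Dually, obtain a maxterm from each negative example. Let $A$ and $B$ be the resulting families.

3. *Separate.* Apply Theorem 9. If $f'$ is constant, one family is empty and the pair is linear. Otherwise, by Lemma 10, it is a pair for a monotone read-twice formula. In both cases we obtain a separator.

Composed with the complementations of step 1, the separator agrees with $f$ on the sample. It has a description of at most $L=n^{O(\log n)}$ bits, where $L$ does not depend on $m$.

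We finish with Occam's razor [6]. Draw

$$m=\left\lceil\frac2\epsilon\left(L+1+\ln\frac2\epsilon\right)\right\rceil$$

examples. There are fewer than $2^{L+1}$ descriptions. The probability that one of them has error above $\epsilon/2$ and is consistent with the sample is at most $2^{L+1}e^{-\epsilon m/2}\le\epsilon/2$. So predicting with our hypothesis errs with probability at most $\epsilon$. Evaluating it requires no queries, and the total time is $n^{O(\log n)}\mathrm{poly}(1/\epsilon)$.

For the general statement, try each set $K$ of $b$ variables. Partition the sample by the values on $K$, and run steps 1–3 on each of the $2^b$ corresponding restrictions of $f$. These steps obey their bounds on time and output length whether or not the restriction is unate. Keep the first $K$ for which all runs succeed and the combined hypothesis is consistent with the sample.

Such a $K$ exists. If $K$ contains every variable in which $f$ is not unate, then all the restrictions are unate and read-twice. The combined hypothesis has $2^bn^{O(\log n)}$ bits, and the same counting argument gives the stated bound. Q.E.D.

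*Proof of Theorem 12.* De Morgan's laws and associativity hold for ternary evaluation, so we may assume that the target $\phi$ has the form of Section 2.1. Replace each leaf $\neg X_i$ by a new variable $Y_i$. This gives a monotone read-twice formula $\phi^+$ on $2n$ variables, with $\phi(x)=\phi^+(x,\bar x)$.

The maps $a\mapsto[a=1]$ and $a\mapsto[a\ne0]$ commute with minimum and maximum. So the ternary value of $\phi$ is 1 exactly when $\phi^+$ is 1 with $X_i=Y_i=0$ at the starred positions. It is 0 exactly when $\phi^+$ is 0 with $X_i=Y_i=1$ at those positions.

Given a positive example $x$, go through its coordinates and replace each by $*$ if the value stays 1. The true literals at the remaining coordinates form a minterm of $\phi^+$ on which $(x,\bar x)$ is 1. Given a negative example, do the same while the value stays 0. The false literals at the remaining coordinates form a maxterm of $\phi^+$ on which $(x,\bar x)$ is 0.

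Theorem 9, applied with $2n$ variables, gives a separator $h$. Then $x\mapsto h(x,\bar x)$ is consistent with the sample and has a description of length $n^{O(\log n)}$. The counting argument in the proof of Theorem 11 applies. Q.E.D.

### 7.4 Three occurrences

*Proof of Theorem 13.* Let $\phi$ have at most $s$ leaves. Introduce variables $Y_{ij}$ and $N_{ij}$ for $i\in[n]$ and $j\in[s]$. Encode $x$ by the assignment $e(x)$ with $Y_{ij}=x_i$ and $N_{ij}=1-x_i$.

Replace the $j$th leaf $X_i$ of $\phi$ by $Y_{ij}$ and the $j$th leaf $\neg X_i$ by $N_{ij}$. The result $\phi'$ is monotone and read-once, and $\phi'(e(x))=\phi(x)$. This proves the second statement.

For the first, put

$$C_1=\bigwedge_i\Big(\bigwedge_jY_{ij}\ \vee\ \bigwedge_jN_{ij}\Big),\qquad C_2=\bigvee_i\Big(\big(\bigvee_jY_{ij}\big)\wedge\big(\bigvee_jN_{ij}\big)\Big),$$

and let $\psi=(\phi'\wedge C_1)\vee C_2$. This formula is monotone and read-thrice, and $\psi(e(x))=\phi(x)$. Examples, and the point to be predicted, are translated by $e$.

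A membership query $w$ to $\psi$ is answered as follows. If $C_2(w)=1$, the answer is 1. If $C_2(w)=C_1(w)=0$, the answer is 0. Otherwise, for each $i$, one of the blocks $(Y_{ij})_j$ and $(N_{ij})_j$ is all ones and the other is all zeros. Then $w=e(x)$ for an $x$ that can be read from $w$, and one query to $\phi$ gives the answer.

Since $\psi$ is a monotone formula, a ternary query is answered by two membership queries: one with every $*$ set to 0, and one with every $*$ set to 1. Q.E.D.

*Proof of Corollary 14.* The positive statements follow from Theorems 11 and 12. If any negative statement failed, Theorem 13 would give a quasi-polynomial time algorithm that predicts polynomial size formulas with membership queries.

Following [20], run this algorithm with $\epsilon=1/4$ on an oracle function, under the uniform distribution, stopping it at its time bound. Check its prediction with one more oracle call. For a member of the pseudorandom family, the prediction is correct with probability at least $3/4$. For a random function, the point to be predicted is new with probability $1-o(1)$, so the prediction is correct with probability at most $1/2+o(1)$. This contradicts the assumed security. Q.E.D.
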